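\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{dsfont}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf
Covert Misguidance in High Dimensions: \\ The Worst-Case Error Exponent against Open-Loop Attacks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the scalar misguidance game of Tanaka, Sawada, Watanabe and Iwamoto, an attack that makes an accident of probability $e^{-L}$ likely is missed with probability $e^{-L+o(L)}$.
We determine how much of this guarantee survives for an $n$-dimensional vehicle with an arbitrary unsafe terminal region, when attacks are open-loop and the false alarm and attack success rates are fixed.
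We find the square root of the worst-case error exponent up to an additive constant, uniformly in $n$ and $L$.
The exponent is asymptotic to $L$ if and only if $n=o(L)$, and it is asymptotic to $\frac34L^{4/3}n^{-1/3}$ when $L\ll n\ll L^4$.
For $n$ of order $L^4$ or larger, the worst-case failure rate does not vanish, and we compute its limit.
The lower bounds come from random polytopes. The upper bounds come from detectors that can be constructed for every unsafe region.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
An attacker who injects false data into a navigation system can steer a vehicle off course while imitating wind and current \cite{bhatti}.
A natural defense is a wide safety margin. If nature alone almost never causes an accident, then an attack that causes one should be conspicuous.

Tanaka, Sawada, Watanabe and Iwamoto \cite{tanaka} made this quantitative. They solved a zero-sum game between an attacker and a detector for a scalar vehicle whose unsafe region is a half-line.
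By their formula for the value, if the nominal accident probability is $e^{-L}$, then the best detector misses the best attack with probability $e^{-L+O(\sqrt L)}$.
Thus the detector is about as reliable as the vehicle is safe.
They proposed high-dimensional models as future work.
Such models, for example a fleet whose members must keep clear of obstacles and of each other, have a new feature: the attacker can conceal the direction of the attack.

Later work on multidimensional continuous-time systems synthesizes attacks using relative entropy \cite{patil} or a likelihood-based criterion \cite{zhou} as the measure of stealth.
In statistics, the cost of an unknown direction is well understood for specific families of signals \cite{ingster,addario}.
In particular, all mean shifts of norm $b$ in $\R^n$ can be detected reliably if and only if $b^2\gg\sqrt n$. Since a successful attack has $b^2\gtrsim L$, this guarantees detection for $n\ll L^2$.
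In information theory, exact exponents are known for distinguishing a random codeword from noise over a discrete channel \cite{weinberger,merhav}.
These results start from a given family of signals. To our knowledge, the worst case over all unsafe regions of a given probability has not been determined.

This paper solves that extremal problem for open-loop attacks and terminal unsafe regions, with the false alarm and attack success rates fixed. The contributions are as follows.
\begin{enumerate}
\item We construct convex polyhedral safe regions for which no detector, even one that sees the whole trajectory, can substantially beat an explicit exponent $E_n(L)$. The construction is a Gaussian random coding argument in the spirit of \cite{shannon,hanverdu,weinberger}.
\item We show that no unsafe region is substantially worse. For every region we construct a detector whose exponent matches the lower bound, up to an additive constant in its square root. Consequently, as $L\to\infty$, reliable detection is possible for all regions if and only if $n=o(L^4)$.
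\item We compute the limit of the worst-case failure rate when $n/L^4$ tends to a positive or infinite limit, and its second-order exponent when $n$ is fixed.
\end{enumerate}

\subsubsection*{Notation}
$P_a=\mathcal N(a,I_n)$, and $\E_a$ is the corresponding expectation.
$\Phi$ is the standard normal distribution function, $|\cdot|$ is the Euclidean norm, and $[\,\cdot\,]^+=\max\{0,\cdot\}$.
The number $\chi_n(\epsilon)$ is defined by $P_0(|\xi|>\chi_n(\epsilon))=\epsilon$.
Logarithms are natural.

\section{Problem formulation}
\label{sec:problem}
The deviation of the vehicle from its nominal trajectory obeys
\begin{equation}
\label{eq:sde}
dx(t)=\theta(t)dt+dw(t),\quad x(0)=0,
\end{equation}
on $[0,T]$, where $w$ is a standard Brownian motion in $\R^n$.
The attack signal $\theta:[0,T]\to\R^n$ is a deterministic integrable function.
The normalized terminal state satisfies
\[
\xi:=\frac{x(T)}{\sqrt T}\sim P_a,\qquad a=\frac1{\sqrt T}\int_0^T\theta(t)dt.
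\]
An accident occurs if $\xi\in U$, where $U\subseteq\R^n$ is a Borel set known to both players.

Fix $c\in(\frac12,1)$ and $\epsilon\in(0,\frac12)$ throughout, and put
\[
q=\Phi^{-1}(c),\qquad z=\Phi^{-1}(1-\epsilon).
\]
An attack $\theta$, or its displacement $a$, is admissible if its success rate $\gamma(\theta)=P_a(U)$ is at least $c$.
A detector is a measurable map $\phi$ from trajectories to $\{0,1\}$. It is admissible if its false alarm rate $\alpha(\phi)$, the probability that $\phi=1$ when $\theta=0$, is at most $\epsilon$.
The failure rate $\beta(\theta,\phi)$ is the probability that $\phi=0$ under the attack $\theta$.
Following \cite{tanaka}, the upper and lower values are
\begin{align*}
p^*(U)&=\inf_{\alpha(\phi)\le\epsilon}\ \sup_{\gamma(\theta)\ge c}\beta(\theta,\phi),\\
d^*(U)&=\sup_{\gamma(\theta)\ge c}\ \inf_{\alpha(\phi)\le\epsilon}\beta(\theta,\phi),
\end{align*}
with $\sup\emptyset=0$. We study
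\begin{equation}
\label{eq:V}
V_n(L):=\sup\{p^*(U):P_0(U)\le e^{-L}\},\quad L\ge1.
\end{equation}
This is the best failure rate that can be promised from the dimension and the nominal safety level alone.

Let $z_L=-\Phi^{-1}(e^{-L})$, so that $z_L=\sqrt{2L}+o(1)$ as $L\to\infty$.
For $n=1$ and $U=(z_L,\infty)$, \cite[Theorem~1]{tanaka} states that
\begin{equation}
\label{eq:scalar}
p^*(U)=d^*(U)=\Phi(z-q-z_L).
\end{equation}
The unsafe condition there is $x(T)>Td$, which corresponds to $L\sim Td^2/2$.
For any $U$ in \eqref{eq:V}, the Neyman-Pearson lemma gives $P_a(U)\le\Phi(|a|-z_L)$. Hence
\begin{equation}
\label{eq:norm}
|a|\ge z_L+q\quad\text{for every admissible }a.
\end{equation}

\section{Preliminaries}
\subsection{Gaussian and spherical estimates}
We use three classical inequalities \cite{ledoux}.
First, if $D^s$ is the closed $s$-neighborhood of a Borel set $D$, then
\begin{equation}
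\label{eq:iso}
P_a(D^s)\ge\Phi\big(\Phi^{-1}(P_a(D))+s\big).
\end{equation}
Second, if $G$ is $1$-Lipschitz and $s\ge0$, then
\begin{equation}
\label{eq:conc}
P_a\big(\pm(G-\E_aG)\ge s\big)\le e^{-s^2/2}.
\end{equation}
In particular, $\chi_n(\epsilon)\le\sqrt n+\sqrt{2\log(1/\epsilon)}$.
Third, the Poincar\'e inequality states that $\mathrm{Var}_a f\le\E_a|\nabla f|^2$.

For $|h|<\sqrt n$, define
\[
\rho(h)=-\frac n2\log\Big(1-\frac{h^2}n\Big),\qquad g(h)=\rho(h)-\frac{h^2}2.
\]
Both functions increase with $|h|$, and $g(h)\ge h^4/(4n)$.

\begin{lemma}
\label{lem:cap}
For a unit vector $u$, $r>0$ and $0\le h<\sqrt n$,
\[
P_0\big(|\xi|\le r,\ u\cdot\xi\ge hr/\sqrt n\big)\le e^{-\rho(h)}.
\]
\end{lemma}
\begin{proof}
The restriction of $P_0$ to $\{|\xi|\le r\}$ is a mixture, of total mass at most one, of uniform distributions on centered balls of radii $r'\le r$.
Within such a ball, the event lies in the ball with center $(hr'/\sqrt n)u$ and radius $r'\sqrt{1-h^2/n}$. The ratio of the volumes is $e^{-\rho(h)}$.
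\end{proof}

If $n\ge2$, $u$ is uniform on the unit sphere, and $\omega$ is a fixed unit vector, then $\sqrt n\,u\cdot\omega$ has density
\begin{equation}
\label{eq:density}
k_n(1-y^2/n)^{(n-3)/2}\ge k_ne^{-\rho(y)},\quad |y|<\sqrt n.
\end{equation}
The normalizing constants satisfy $k_n\to(2\pi)^{-1/2}$, so $k_*:=\inf_{n\ge2}k_n>0$.

\subsection{The exponent}
Define
\begin{align}
J(b,h)&=\tfrac12b^2-bh+\rho(h)=\tfrac12(b-h)^2+g(h),\nonumber\\
b_L(h)&=\sqrt{2L+2\rho(h)},\nonumber\\
E_n(L)&=\min_{0\le h<\sqrt n}J(b_L(h),h).\label{eq:E}
\end{align}
Note that $b_L(h)>h$. The substitution $\rho(h)=nR$ gives $E_n(L)=nF(L/n)$, where
\begin{equation}
\label{eq:F}
F(\ell)=\min_{R\ge0}\Big\{\ell+2R-\sqrt{2(\ell+R)(1-e^{-2R})}\Big\}.
\end{equation}

Let $b,b'\ge h\ge0$ and $J=J(b,h)$. Since $h^2/\sqrt n\le2\sqrt J$,
\begin{equation}
\label{eq:J1}
b-h\le\sqrt{2J},\qquad \frac{bh}{\sqrt n}\le b-h+\frac{h^2}{\sqrt n}\le4\sqrt J.
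\end{equation}
Since $\sqrt{2J}$ is the length of the vector $(b-h,\sqrt{2g(h)})$,
\begin{equation}
\label{eq:J2}
\sqrt{2J(b',h)}\le\sqrt{2J(b,h)}+[b'-b]^+.
\end{equation}

\begin{lemma}
\label{lem:F}
$F$ is continuous and $0<F(\ell)<\ell$ for $\ell>0$. Moreover, $F(\ell)\sim\ell$ as $\ell\to\infty$, and $F(\ell)\sim\frac34\ell^{4/3}$ as $\ell\to0$.
\end{lemma}
\begin{proof}
With $m=h/\sqrt n$, the objective in \eqref{eq:F} equals
\[
\tfrac12\big(\sqrt{2\ell+m^2+2\tilde g}-m\big)^2+\tilde g,
\]
where $\tilde g=m^4/4+m^6/6+\cdots$.
It is positive, jointly continuous, and at least $\tilde g$, which diverges as $m\to1$. At $m=0$ it equals $\ell$ and has negative derivative. This proves the first assertion.
For $\ell\ge\frac12$ the objective is at least $\frac12(\sqrt{2\ell}-1)^2$, which proves the second.

Now put $m=y\ell^{1/3}$. As $\sqrt{2\ell+m^2}-m\ge\ell/\sqrt{2\ell+m^2}$, the objective divided by $\ell^{4/3}$ is at least
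\[
\frac1{2(y^2+2\ell^{1/3})}+\frac{y^4}4.
\]
The minimum of this expression over $y$ tends to $\frac34$ as $\ell\to0$. At $y=1$ the objective itself is $(\frac34+o(1))\ell^{4/3}$.
\end{proof}

\section{Main Result}
\begin{theorem}
\label{thm:main}
There is a constant $C$, depending only on $c$ and $\epsilon$, such that for all $n\ge1$ and $L\ge1$,
\begin{equation}
\label{eq:main}
\Big|\sqrt{-\log V_n(L)}-\sqrt{E_n(L)}\Big|\le C.
\end{equation}
\end{theorem}

Combining this with Lemma~\ref{lem:F} gives the following.

\begin{corollary}
\label{cor:regimes}
Let $L\to\infty$ and $n=n(L)$. Then $V_n(L)\to0$ if and only if $n=o(L^4)$. Furthermore,
\[
-\log V_n(L)\sim
\begin{cases}
L&\text{if }n\ll L,\\
nF(\ell)&\text{if }L/n\to\ell\in(0,\infty),\\
\frac34L^{4/3}n^{-1/3}&\text{if }L\ll n\ll L^4,
\end{cases}
\]
and $-\log V_n(L)\sim L$ holds only if $n=o(L)$.
\end{corollary}

Where the failure rate stops vanishing, we can identify its limit.

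\begin{theorem}
\label{thm:critical}
If $L\to\infty$ and $L^2/\sqrt{2n}\to\kappa\in[0,\infty)$, then
\begin{equation}
\label{eq:Psi}
V_n(L)\to\Psi(\kappa):=\sup_{\tau>0}\Phi(-q-\tau)\,\Phi\Big(z-\frac\kappa{\tau^2}\Big).
\end{equation}
In particular, $V_n(L)\to(1-c)(1-\epsilon)$ if $n\gg L^4$.
\end{theorem}

\begin{remark}
The lower bounds on $V_n(L)$ use only convex polyhedral safe regions and constant bias attacks, and they also hold against randomized detectors.
The upper bounds use deterministic detectors that read only $x(T)$.
The limit $(1-c)(1-\epsilon)$ is what one obtains by raising an alarm when an accident has occurred and tossing a coin otherwise.
\end{remark}

\begin{remark}
Here is the intuition for the power $4/3$.
When $b^2\gg L$, the safe region can have about $e^{b^2/2-L}$ faces at distance $b$ in random directions.
Noise alone then brings the state within distance about $L/b$ of some face.
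An attack toward one face is hidden if the noise pulls the state back by $L/b$ and also cancels the increase $b^2$ of $|\xi|^2$.
These two events cost $L^2/(2b^2)+b^4/(4n)$ in the exponent, and the minimum over $b$ is $\frac34L^{4/3}n^{-1/3}$.
\end{remark}

Subsection~\ref{sec:attack} proves the lower bound on $V_n(L)$ in Theorem~\ref{thm:main}.
Subsection~\ref{sec:detector} constructs a detector for an arbitrary region, and Subsection~\ref{sec:upper} shows that it matches this bound.
Subsection~\ref{sec:critical} refines both analyses to prove Theorem~\ref{thm:critical}.
Below, $C$ denotes constants that depend only on $c$ and $\epsilon$.

\subsection{A safe region that hides attacks}
\label{sec:attack}
\begin{lemma}
\label{lem:mixture}
Let $b>q$, and let $u_1,\dots,u_M$ be unit vectors with $1\le M\le e^{(b-q)^2/2-L}$. Put
\[
\Lambda(\xi)=\frac1M\sum_{i=1}^Me^{b\,u_i\cdot\xi-b^2/2}.
\]
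Then for every $\lambda>0$,
\begin{equation}
\label{eq:mixture}
V_n(L)\ge\E_0\min\{\Lambda,\lambda\}-\lambda\epsilon.
\end{equation}
\end{lemma}
\begin{proof}
The set $U=\bigcup_i\{u_i\cdot\xi>b-q\}$ has $P_0(U)\le Me^{-(b-q)^2/2}\le e^{-L}$.
Each constant attack $\theta_i=bu_i/\sqrt T$ has success rate at least $\Phi(q)=c$.
By the Cameron-Martin formula, the likelihood ratio of the whole trajectory under $\theta_i$ is $e^{b\,u_i\cdot\xi-b^2/2}$.
Thus every admissible $\phi$ satisfies
\[
\frac1M\sum_i\beta(\theta_i,\phi)=\E_0[(1-\phi)\Lambda]\ge\E_0\min\{\Lambda,\lambda\}-\lambda\epsilon,
\]
where $\E_0$ also denotes expectation over nominal trajectories.
\end{proof}

Inequality \eqref{eq:mixture} can be averaged over random $u_i$. We use it to prove
\begin{equation}
\label{eq:lower}
\sqrt{-\log V_n(L)}\le\sqrt{E_n(L)}+C.
\end{equation}
For $n=1$, this follows from \eqref{eq:scalar} and $\sqrt{2E_1(L)}\ge\sqrt{2L}-1$.
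Let $n\ge2$ and let $h$ attain the minimum in \eqref{eq:E}.
For an absolute constant $C_1>0$ chosen below, set
\[
b=b_L(h)+q+C_1,\qquad M=\lfloor e^{(b-q)^2/2-L}\rfloor.
\]
Then $M\ge\frac12e^{\rho(h)+C_1^2/2}$. By \eqref{eq:J2}, $J:=J(b,h)$ satisfies $\sqrt J\le\sqrt{E_n(L)}+C$.
Draw $u_1,\dots,u_M$ independently and uniformly from the unit sphere.

Since $\E_0(|\xi|-\sqrt n)^2\le\E_0(|\xi|^2-n)^2/n=2$, we have $\big||\xi|-\sqrt n\big|\le4$ with probability at least $\frac78$.
Fix such a $\xi\ne0$ and put $y_i=\sqrt n\,u_i\cdot\xi/|\xi|$.
If $y_i\in[h-1,h]$, then
\[
b\,u_i\cdot\xi-\tfrac12b^2\ge\rho(y_i)-J(b,y_i)-4b(h+1)/\sqrt n.
\]
As $\rho(1)\le\log2$, we have $J(b,y_i)\le J+\sqrt{2J}+\frac32$.
By \eqref{eq:J1}, $b(h+1)/\sqrt n\le4\sqrt J+\sqrt{2J}+1$. Therefore
\[
\Lambda(\xi)\ge\frac{e^{-(\sqrt J+12)^2}}M\sum_iW_i,\quad W_i=e^{\rho(y_i)}\mathds 1_{\{h-1\le y_i\le h\}}.
\]
The $W_i$ are i.i.d. and bounded by $2e^{\rho(h)}$. By \eqref{eq:density} their mean is at least $k_*$.
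By Chebyshev's inequality, their average is below $k_*/2$ with probability at most $8e^{\rho(h)}/(Mk_*)$. Choose $C_1$ so that this is at most $\frac18$.

With probability at least $\frac34$ over $\xi$ and the $u_i$, we then have $\Lambda\ge\lambda:=\frac12k_*e^{-(\sqrt J+12)^2}$.
Now \eqref{eq:mixture} gives $V_n(L)\ge(\frac34-\epsilon)\lambda\ge\lambda/4$, which proves \eqref{eq:lower}.

\subsection{A detector for an arbitrary unsafe region}
\label{sec:detector}
Let $P_0(U)\le e^{-L}$. Although $U$ need not have faces, we can extract short lists of directions that play their role.
The greedy selection below follows the idea of Feinstein's maximal code argument \cite{feinstein}.

The detector has parameters $\delta\in(0,1]$ and $\eta\in(0,\epsilon)$. Set
\begin{gather*}
K=\Phi^{-1}(1-\eta/4),\qquad \eta'=\frac{\eta}{4K/\delta+4},\\
\Gamma=-\log(\eta\eta'\delta^2).
\end{gather*}
In the rest of this section, $t$ denotes a level in $\mathcal T=\{\delta,2\delta,\dots\}$.
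Given finite sets $S_t$ of unit vectors, write
\begin{align*}
G_t(\xi)&=\max_{u\in S_t}u\cdot\xi\qquad(\max\emptyset=-\infty),\\
\mathcal T_b&=\{t\in\mathcal T:b-K-\delta<t\le b+K,\ S_t\ne\emptyset\}.
\end{align*}

\begin{lemma}
\label{lem:cover}
There are sets $S_t$, $t\in\mathcal T$, of cardinality
\begin{equation}
\label{eq:size}
|S_t|\le e^{(t+\delta)^2/2-L}/\eta'
\end{equation}
such that every admissible $a$ with $b=|a|\ge K+\delta$ satisfies
\begin{equation}
\label{eq:cover}
P_a(D_b)\ge c-\eta,\qquad D_b:=\bigcup_{t\in\mathcal T_b}\{G_t\ge t\}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $t$ and start with $S_t=\emptyset$. As long as some unit vector $u$ satisfies
\[
P_0(\xi\in U,\ u\cdot\xi\ge t,\ G_t(\xi)<t)>\eta'e^{-(t+\delta)^2/2},
\]
add it to $S_t$.
The events appearing in successive steps are disjoint subsets of $U$. Hence the procedure stops, and \eqref{eq:size} holds.

Let $a=bu$ with $|u|=1$. On the slab $\{t\le u\cdot\xi<t+\delta\}$,
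\[
\frac{dP_a}{dP_0}=e^{b\,u\cdot\xi-b^2/2}\le e^{(u\cdot\xi)^2/2}\le e^{(t+\delta)^2/2}.
\]
The stopping rule therefore implies
\[
P_a(\xi\in U,\ t\le u\cdot\xi<t+\delta,\ G_t(\xi)<t)\le\eta'.
\]
The slabs with $b-K-\delta<t\le b+K$ number at most $2K/\delta+2$. They cover the set $\{|u\cdot\xi-b|\le K\}$, which has $P_a$-probability $1-\eta/2$.
Thus $P_a(U\setminus D_b)\le\eta$.
\end{proof}

For each $t$ with $S_t\ne\emptyset$, define $h_t\in(0,\sqrt n)$ by
\begin{equation}
\label{eq:ht}
\rho(h_t)=\tfrac12(t+2\delta)^2-L+\Gamma.
\end{equation}
The right-hand side is positive, by \eqref{eq:size} and $|S_t|\ge1$.
Let $r=\chi_n(\epsilon-\eta)$. The detector raises an alarm unless $\xi$ lies in
\begin{equation}
\label{eq:accept}
\mathcal A=\{|\xi|\le r\}\cap\bigcap_{t:\,S_t\ne\emptyset}\big\{G_t<h_tr/\sqrt n\big\}.
\end{equation}
It is admissible, since by Lemma~\ref{lem:cap} its false alarm rate is at most
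\[
\epsilon-\eta+\sum_{t:\,S_t\ne\emptyset}|S_t|e^{-\rho(h_t)}\le\epsilon-\eta+\eta\delta^2\sum_{t\in\mathcal T}e^{-\delta t}\le\epsilon.
\]

\subsection{Failure rate of the detector}
\label{sec:upper}
To go unnoticed, an attack must pass both the energy test and the directional tests in \eqref{eq:accept}.
The next lemma bounds the probability of passing both. It shows that a maximum of linear functions, however many, obeys the same Chernoff bound as a single linear function pointing along the attack.

\begin{lemma}
\label{lem:tilt}
Let $G(\xi)=\max_{u\in S}u\cdot\xi$ for a finite nonempty set $S$ of unit vectors.
Let $b=|a|>0$, $\Delta\ge0$ and $0\le h_0<\sqrt n$, and suppose that $\E_aG\ge b-\Delta$. Put
\[
\pi=P_a\big(|\xi|\le\sqrt n+\Delta,\ G\le h_0+\Delta\big).
\]
Then there is $h\in[0,\min\{h_0,b\}]$ such that
\[
\sqrt{-\log\pi}\ge\sqrt{J(b,h)}-7\Delta-2\Delta^2.
\]
\end{lemma}
\begin{proof}
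Let $h_*\in(0,\sqrt n)$ solve $h_*=(1-h_*^2/n)b$, and set
\[
h=\min\{h_0,h_*\},\quad s=\sqrt{1-h^2/n},\quad m=s^2b-h.
\]
Then $m\ge0$, and $m=0$ unless $h=h_0$.
Let $Q=\mathcal N(s^2a,s^2I_n)$. A direct computation gives
\[
\log\frac{dP_a}{dQ}=-\rho(h)+\frac{h^2}{2s^2}\frac{|\xi|^2}n-\frac{(1-s^2)b^2}2.
\]
If $|\xi|\le\sqrt n+\Delta$, then $|\xi|^2/n\le1+(2\Delta+\Delta^2)/\sqrt n$. Using $h/s^2\le b$, we obtain on this ball
\begin{multline}
\label{eq:ratio}
\log\frac{dP_a}{dQ}\le-\rho(h)+\frac{h^2}{2s^2}-\frac{(1-s^2)b^2}2\\
+\Big(\Delta+\frac{\Delta^2}2\Big)\frac{bh}{\sqrt n}.
\end{multline}

Let $Z,Z'$ be independent standard normal vectors. Since $G$ is positively homogeneous and convex, Jensen's inequality gives
\begin{align*}
\E_QG&=s^2\,\E\,G\big(a+Z+\sqrt{s^{-2}-1}\,Z'\big)\\
&\ge s^2\,\E_aG\ge s^2b-\Delta.
\end{align*}
It follows that
\begin{align}
\log Q(G\le h_0+\Delta)&\le-\frac{([m-2\Delta]^+)^2}{2s^2}\nonumber\\
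&\le-\frac{m^2}{2s^2}+2\Delta(b-h).\label{eq:Qtail}
\end{align}
The first inequality is \eqref{eq:conc} if $h=h_0$, and is trivial if $m=0$. The second uses $m/s^2\le b-h$.

Finally,
\[
\rho(h)-\frac{h^2}{2s^2}+\frac{(1-s^2)b^2}2+\frac{m^2}{2s^2}=J(b,h)=:J.
\]
Adding \eqref{eq:ratio} and \eqref{eq:Qtail} and applying \eqref{eq:J1}, we get $-\log\pi\ge J-(7\Delta+2\Delta^2)\sqrt J$, which implies the claim.
\end{proof}

We now complete the proof of Theorem~\ref{thm:main} by showing
\begin{equation}
\label{eq:upper}
\sqrt{-\log V_n(L)}\ge\sqrt{E_n(L)}-C.
\end{equation}
Use the detector \eqref{eq:accept} with $\delta=1$ and $\eta=\epsilon/2$.
Since $E_n(L)\le L$, we may assume that $L$ is large enough that $z_L+q\ge K+1$.
By \eqref{eq:norm}, Lemma~\ref{lem:cover} then applies to every admissible $a$.
Fix such an $a$, let $b=|a|$, and put
\[
G=\max_{t\in\mathcal T_b}G_t,\qquad h_0=\max_{t\in\mathcal T_b}h_t.
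\]
By \eqref{eq:cover}, $\mathcal T_b$ is nonempty and $P_a(G\ge b-K-1)\ge\frac14$. Hence \eqref{eq:conc} gives $\E_aG\ge b-K-3$.

Let $\Delta=K+3+\sqrt{2\log(2/\epsilon)}$. On $\mathcal A$ we have $|\xi|\le r\le\sqrt n+\Delta$ and $G\le h_0r/\sqrt n\le h_0+\Delta$.
Lemma~\ref{lem:tilt} thus provides $h\le\min\{h_0,b\}$ with
\[
\sqrt{-\log P_a(\mathcal A)}\ge\sqrt{J(b,h)}-C.
\]
By \eqref{eq:ht},
\[
b_L(h)\le b_L(h_0)\le\sqrt{(b+K+2)^2+2\Gamma}\le b+C.
\]
So \eqref{eq:E} and \eqref{eq:J2} give $\sqrt{J(b,h)}\ge\sqrt{E_n(L)}-C$.
The constants do not depend on $U$ or $a$. This proves \eqref{eq:upper} and Theorem~\ref{thm:main}.

\subsection{The critical dimension}
\label{sec:critical}
We prove Theorem~\ref{thm:critical}. All limits are taken along a sequence with $L\to\infty$ and $L^2/\sqrt{2n}\to\kappa$.

\subsubsection{Lower bound}
Fix $\tau>0$ and let $b=L/\tau$, so that $b^2/\sqrt{2n}\to\nu:=\kappa/\tau^2$.
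In Lemma~\ref{lem:mixture}, take $M=\lfloor e^{(b-q)^2/2-L}\rfloor$ independent uniform directions. Then
\[
\log M=\tfrac12b^2-b(q+\tau)+O(1).
\]
Let $I\subset(-\infty,-q-\tau)$ be a compact interval with standard normal probability $\pi_I>0$.
Define $\Lambda_I\le\Lambda$ by retaining only the terms with $u_i\cdot\xi-b\in I$.
Each retained term $e^{b\,u_i\cdot\xi-b^2/2}$ is at most $e^{b^2/2+b\max I}=o(M)$.

Condition on $\xi$ and put $v=(|\xi|^2-n)/\sqrt{2n}$.
By \eqref{eq:density}, the density of $u_i\cdot\xi$ at $y\in b+I$ is
\begin{multline*}
\frac{k_n\sqrt n}{|\xi|}\Big(1-\frac{y^2}{|\xi|^2}\Big)^{(n-3)/2}\\
=\frac1{\sqrt{2\pi}}\exp\Big\{-\frac{y^2}2+\nu v-\frac{\nu^2}2+o(1)\Big\},
\end{multline*}
uniformly in $y$ and in bounded $v$. Here we used $y=O(n^{1/4})$ and $n/|\xi|^2=1-v\sqrt{2/n}+O(1/n)$.
The conditional mean of $\Lambda_I$ is therefore $\pi_Ie^{\nu v-\nu^2/2}+o(1)$. Its conditional variance is $o(1)$, because each term is $o(M)$.

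Under $P_0$, $v$ converges in law to a standard normal variable $N$. Hence $\Lambda_I$ converges in law to $\pi_Ie^{\nu N-\nu^2/2}$.
With $\lambda=\pi_Ie^{\nu z-\nu^2/2}$, \eqref{eq:mixture} yields
\[
\liminf V_n(L)\ge\pi_I\,\Phi(z-\nu).
\]
Letting $I$ increase to $(-\infty,-q-\tau)$ and optimizing over $\tau$ gives $\liminf V_n(L)\ge\Psi(\kappa)$.

\subsubsection{Upper bound for $\kappa>0$}
Use the detector \eqref{eq:accept} with fixed $\delta$ and $\eta$, and put $q'=\Phi^{-1}(c-\eta)$ and $z'=\Phi^{-1}(1-\epsilon+\eta)$.
By the central limit theorem, $(r^2-n)/\sqrt{2n}\to z'$.
Consider any sequence of regions $U$ and admissible $a$. By \eqref{eq:norm}, $b=|a|\to\infty$.
Passing to a subsequence, assume that $L/b\to\tau\in[0,\infty]$.

Under $P_a$, $|\xi|^2$ has mean $n+b^2$ and variance $2n+4b^2$.
If $\tau=0$, then $b^2/\sqrt n\to\infty$, and Chebyshev's inequality gives $P_a(\mathcal A)\to0$.
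Otherwise $b=O(n^{1/4})$, and the central limit theorem gives
\begin{equation}
\label{eq:radial}
P_a(|\xi|\le r)\to\Phi(z'-\kappa/\tau^2).
\end{equation}
For $\tau\le2\delta$ we use only \eqref{eq:radial}.

Suppose that $\tau>2\delta$, and fix $0<s<s_1<s_2<\tau-2\delta$.
From $h_t^2\le2\rho(h_t)$ and \eqref{eq:ht}, we eventually have
\[
h_t\le t+2\delta-\frac{L-\Gamma}{t+2\delta}\le t-s_2\quad\text{for all }t\in\mathcal T_b.
\]
Introduce a cone and a shell,
\begin{align*}
\mathcal C&=\bigcup_{t\in\mathcal T_b}\big\{\xi\ne0:\sqrt n\,G_t(\xi/|\xi|)\ge t-s_1\big\},\\
\Sigma&=\big\{\big||\xi|-\sqrt n\big|\le n^{1/8}\big\}.
\end{align*}
Then $P_a(\Sigma)\to1$.
On $\Sigma$, multiplying a number of size $O(n^{1/4})$ by $|\xi|/\sqrt n$ or by $r/\sqrt n$ changes it by $o(1)$.
Since each $G_t$ is homogeneous and $1$-Lipschitz, eventually
\[
D_b^s\cap\Sigma\subseteq\mathcal C,\qquad\mathcal C\cap\Sigma\cap\mathcal A=\emptyset.
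\]
Together with \eqref{eq:cover} and \eqref{eq:iso}, this shows that
\begin{align}
P_a(\xi\notin\mathcal C)&\le\Phi(-q'-s)+o(1),\label{eq:angular}\\
P_a(\mathcal A)&\le P_a(|\xi|\le r,\ \xi\notin\mathcal C)+o(1).\label{eq:joint}
\end{align}

Next we show that $R=|\xi|$ and $\omega=\xi/|\xi|$ are asymptotically independent under $P_a$.
Let $\mu$ be their joint law and $\mu'$ the product of its marginals.
They are independent under $P_0$, so $\log(d\mu/d\mu')$ has the form $R\,a\cdot\omega+f_1(R)+f_2(\omega)$.
The sum of the two relative entropies is therefore
\[
D(\mu\|\mu')+D(\mu'\|\mu)=\mathrm{Cov}_a(R,a\cdot\omega).
\]
By the Poincar\'e inequality, $\mathrm{Var}_aR\le1$ and
\[
\mathrm{Var}_a(a\cdot\omega)\le b^2\,\E_a|\xi|^{-2}\le b^2/(n-3)\to0,
\]
since $|\xi|^2$ dominates a chi-square variable with $n-1$ degrees of freedom.
By Pinsker's inequality, $\mu-\mu'\to0$ in total variation.

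Hence the right-hand side of \eqref{eq:joint} factorizes up to $o(1)$.
Apply \eqref{eq:radial} and \eqref{eq:angular}, and let $s\uparrow\tau-2\delta$. For $\tau=\infty$ the resulting bound is zero.
Collecting the cases, $\limsup V_n(L)$ is at most the larger of $\Phi(z'-\kappa/(4\delta^2))$ and
\[
\sup_{\tau>2\delta}\Phi(-q'-\tau+2\delta)\,\Phi(z'-\kappa/\tau^2).
\]
As $\Phi$ is Lipschitz, letting $\delta,\eta\to0$ gives $\limsup V_n(L)\le\Psi(\kappa)$.

\subsubsection{Upper bound for $\kappa=0$}
Here we replace the coin toss by a deterministic rule.
Fix $\eta\in(0,\epsilon)$ and put $\epsilon'=\epsilon-\eta-e^{-L}$, which is eventually positive.
Partition $\R^n$ into cubes of diameter $s$. Choose a Borel set $W\subseteq U^c$ that occupies, in each cube, the fraction $\epsilon'$ of the volume of $U^c$.
The function $\mathds 1_W-\epsilon'\mathds 1_{U^c}$ is bounded by one in absolute value and has zero integral on each cube.
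So, with $\varphi$ the density of $P_0$, for all $a$,
\[
|P_a(W)-\epsilon'P_a(U^c)|\le\int\sup_{|y|\le s}|\varphi(\xi+y)-\varphi(\xi)|\,d\xi.
\]
For small $s$, depending on $n$, this is at most $\eta$.
The detector $\mathds 1_{\{\xi\in U\cup W\}}$ is then admissible, and its failure rate is at most $(1-c)(1-\epsilon')+\eta$.
Letting $L\to\infty$ and then $\eta\to0$ gives the bound $(1-c)(1-\epsilon)=\Psi(0)$. This completes the proof of Theorem~\ref{thm:critical}.

\section{Discussion}
\subsection{Duality gap and the shape of the region}
A detector that knows $a$ can threshold $a\cdot\xi$. By \eqref{eq:norm}, this gives
\[
d^*(U)\le\Phi(z-q-z_L)=e^{-L+O(\sqrt L)}
\]
for every $U$ in \eqref{eq:V}, in every dimension.
The entire loss in Corollary~\ref{cor:regimes} is therefore a duality gap. A measure of stealth that examines one attack signal at a time cannot reveal it.

Spherical safe regions do not reveal the four-thirds regime either.
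Let $U=\{|\xi|>R\}$.
Under $P_0$, the density of $|\xi|$ at its mode $\sqrt{n-1}$ is bounded below by an absolute constant, and beyond the mode its logarithm has second derivative at least $-2$.
Hence $P_0(U)\le e^{-L}$ forces $R\ge\sqrt n+\sqrt L-O(1)$.
An admissible attack makes the median of $|\xi|$ at least $R$.
By \eqref{eq:iso}, the energy test then fails with probability at most $e^{-L/2+O(\sqrt L)}$, whatever the dimension.

\subsection{Linear dynamics}
Theorems~\ref{thm:main} and~\ref{thm:critical} hold unchanged if \eqref{eq:sde} is replaced by
\[
dx=Ax\,dt+B(\theta\,dt+dw),\quad x(0)=0,
\]
with $(A,B)$ controllable and $x\in\R^n$.
Let $\xi$ be $x(T)$ multiplied by the inverse square root of the controllability Gramian.
Then $\xi=\int_0^TH(t)(\theta\,dt+dw)$ with $\int_0^THH^\top dt=I_n$.
Every attack gives $\xi$ a law $P_a$, and the attack $\theta=H^\top a$ has trajectory likelihood ratio $e^{a\cdot\xi-|a|^2/2}$.
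These are the only properties of the dynamics that were used.
In particular, the relevant dimension is that of the state, even if there is a single input.

\subsection{The second-order exponent in fixed dimension}
The scalar value \eqref{eq:scalar} has exponent $L+(q-z)\sqrt{2L}+o(\sqrt L)$.
In fixed dimension the first term survives, while the normal quantile in the second term is replaced by a chi quantile.

\begin{proposition}
For fixed $n$, as $L\to\infty$,
\[
-\log V_n(L)=L+\big(q-\chi_n(\epsilon)\big)\sqrt{2L}+o(\sqrt L).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:norm}, the detector $\mathds 1_{\{|\xi|>\chi_n(\epsilon)\}}$ has failure rate at most $\Phi(\chi_n(\epsilon)-q-z_L)$.

Conversely, fix $\delta\in(0,1)$ and $0<r<\chi_n(\epsilon)$.
Choose unit vectors $u_1,\dots,u_M$ with $\max_iu_i\cdot\xi\ge(1-\delta)|\xi|$ for all $\xi$.
Apply Lemma~\ref{lem:mixture} with $b=q+\sqrt{2L+2\log M}$ and $\lambda=M^{-1}e^{b(1-\delta)r-b^2/2}$. This gives
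\[
V_n(L)\ge\lambda\big(P_0(|\xi|\ge r)-\epsilon\big).
\]
The last factor is positive, and neither it nor $M$ depends on $L$. Let $L\to\infty$, and then $\delta\downarrow0$ and $r\uparrow\chi_n(\epsilon)$.
\end{proof}

\section{Future work}
In the four-thirds regime, our safe regions are defined by $\exp\{\Theta((nL^2)^{1/3})\}$ inequalities, and we make no claim that the detector \eqref{eq:accept} can be computed efficiently.
It would be useful to know the worst-case exponent when the number of safety constraints, or the running time of the detector, is limited.
Our proofs also leave open the case of a false alarm rate that decreases with $L$.
For nonlinear dynamics and path-dependent accidents, a first question is which quantity takes the place of the dimension $n$.

\end{document}
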